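\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{The $\ell_1$-Weighted Primal-Dual Rate for Saddle Point Problems Is Optimal, but Only in Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study separable convex-concave saddle point problems in the norm of stochastic parallel block coordinate descent (SP-BCD), where each variable is weighted by the $\ell_1$ norm of its row or column of the coupling matrix. Primal-dual methods reach a gap of order $1/N$ in this norm after $N$ passes. We prove that this rate is optimal among \emph{all randomized} algorithms that use exact matrix-vector products, even for a nonnegative matrix and a known quadratic objective. Random rotations, the usual tool for such bounds, destroy the $\ell_1$ weights. We instead hide a chain of permutations behind a faint sparse mask, in blocks of dimension $\exp(O(N\log N))$. We also show that exponential dimension is unavoidable: for every $m\times n$ matrix, a sketching method attains the rate $\log^{5/2}(m+n)/N^{3/2}$. Lower bounds for nonnegative linear systems, Lasso and absolute loss regression follow.
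\end{abstract}

\section{Introduction}
Linearly constrained minimization and regularized risk minimization both lead to the \textbf{separable convex-concave saddle point (Sep-CCSP) problem}
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\max_{y\in\R^m}\Big\{L(x,y)=\sum_{j=1}^J f_j(x_j)+\sum_{j=1}^J\langle y,A_jx_j\rangle-g^*(y)\Big\}.
\end{equation}
Here the $f_j$ and $g^*$ are proper closed convex functions. They are usually simple and explicit, and the data lie in the matrix $A=[A_1,\dots,A_J]$.

The SP-BCD method of Zhu and Storkey~\cite{zhu} updates $K$ of the $J$ blocks per iteration. Like the diagonal preconditioner of Pock and Chambolle~\cite{pock}, it takes its stepsizes from absolute column and row sums,
\begin{equation}\label{eq:weights}
h_i=\sum_{k=1}^m|A_{ki}|,\qquad \sigma_k=\sum_{i=1}^n|A_{ki}|.
\end{equation}
The primal weight is $h$, and the dual weight is a sampled version of $\sigma$ with mean $\sigma$. Its $O(1/T)$ bound after $T$ iterations is expressed in these weights, and \cite{zhu} describes this rate as the best known. We ask whether any algorithm can do better \emph{in the same weights}. The two standard kinds of hard instance do not answer this question.

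\paragraph{Example 1} A bidiagonal matrix has bounded weights. It forces the rate $1/T$ on methods whose iterates stay in the span of earlier answers, as in~\cite{ouyang}. It is no obstacle to a general algorithm, even if its rows and columns are shuffled, because sparse matrices are learned from very few products. One product with $(1,2,\dots,d)^\top$ reveals a $d\times d$ permutation matrix.

\paragraph{Example 2} General algorithms are defeated by rotating the instance. However, a randomly rotated matrix with $r$ singular values of order one has rows of $\ell_1$ norm about $\sqrt r$, and resisting $T$ products requires $r\gtrsim T$. In the weights~\eqref{eq:weights}, a lower bound of $1/T$ then shrinks to $T^{-3/2}$ or less.

\medskip
In this work we construct instances that have the bounded weights of Example~1 and resist every randomized algorithm. They show that the rate $1/N$ after $N$ passes is optimal (Theorem~\ref{th:lower}). The instances are exponentially large, and we prove that they have to be: whenever $\log(m+n)=o(N^{1/5})$, a randomized method achieves $o(1/N)$ (Theorem~\ref{th:upper}). So the guarantee can be improved polynomially in $N$, but every improvement in the order of the rate must depend on the dimension.

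The closest lower bounds are normalized by the spectral norm. Ouyang and Xu~\cite{ouyang} treat deterministic methods, and the blockwise bounds of~\cite{li,nguyen} use span models. For unrestricted randomized algorithms, Braverman et al.~\cite{braverman}, Derezi\'nski, Epperly and Meyer~\cite{dem} and Shamir~\cite{shamir} prove lower bounds for linear systems. In particular, \cite{dem} shows that condition number $\kappa$ requires $\Omega(\kappa)$ products. By Theorem~\ref{th:upper}, no instance of polynomial dimension can give more than $N^{-3/2}$, up to logarithms, in the weights~\eqref{eq:weights}. The exponent $3/2$ is also known for games on simplices, a different geometry in which it is attained deterministically~\cite{kos,wu}. Woodworth and Srebro~\cite{woodworth} obtain randomized bounds by hiding the convex functions behind proximal oracles, whereas our functions are known. Finally, the matrix approximation behind Theorem~\ref{th:upper} is related to sparse approximation from products~\cite{amsel,musco}, but it controls the spectral norm and assumes no sparsity.

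\section{Pass Model for Sep-CCSP}
A \emph{product} is an evaluation of $A_ju$ or $A_j^\top w$ for one block $j$ and any real vector. An \emph{$N$-pass algorithm} is given the $f_j$, $g^*$, and the absolute row and column sums of every block. It makes at most $2JN$ products and returns $\hat z=(\hat x,\hat y)$. It may choose blocks and vectors adaptively and at random, by any measurable rule. Answers are exact, and all other computation is free. Thus $T$ iterations of SP-BCD started at the origin fit in $\lceil KT/J\rceil$ passes, as does any variant with other stepsizes, sampling or extrapolation.

As in~\cite{zhu}, we measure the error against a saddle point $z^*=(x^*,y^*)$. We take the origin as the initial point and write
\[
\G(\hat z)=L(\hat x,y^*)-L(x^*,\hat y),\qquad \|z\|_{h,\sigma}^2=\sum_i h_ix_i^2+\sum_k\sigma_ky_k^2 .
\]
A lower bound on $\G$ also bounds the duality gap over any set containing $z^*$. We assume that $A$ has no zero row or column. The benchmark is the preconditioned primal-dual method~\cite{pock,chambolle}, which in $N$ passes gives
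\begin{equation}\label{eq:benchmark}
\G(\hat z)\le \frac{C}{N}\,\|z^*\|_{h,\sigma}^2 .
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or spectral norm, $|M|$ is the entrywise absolute value, and logarithms are natural.

\section{Our Construction: Masked Permutations for Sep-CCSP}
The idea is to push a sign vector through a long chain of random permutations. One product moves the vector one link along the chain. To move faster, an algorithm must learn the permutations, which takes about $\log d$ nats per row. We add noise that limits a product to about $\log\log d$ nats per row, apart from a small fraction of the rows. The noise must have small $\ell_1$ norm, so nearly all of it is placed on a sparse set $\Gamma$ of cells, which we call the \emph{mask}.

Let $q_0\ge50$ be a sufficiently large integer constant, and set
\begin{equation}\label{eq:param}
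\eta=10^{-4},\qquad q=q_0N,\qquad \ell=4q,\qquad d=(2q)^{13q/\eta}.
\end{equation}
The mask $\Gamma\subset[d]^2$ is supplied by Lemma~\ref{lem:mask}, and has at most $2q^4$ cells in each row and column. Put $v_{ij}=q^{-16}$ on $\Gamma$ and $v_{ij}=d^{-4}$ elsewhere. A \emph{masked permutation} is a random matrix
\begin{equation}\label{eq:masked}
B=\Pi+Z,\qquad Z_{ij}\sim\mathcal N\big(q\sqrt{v_{ij}},\,v_{ij}\big),
\end{equation}
where $\Pi$ is a uniform $d\times d$ permutation matrix, and $\Pi$ and all the $Z_{ij}$ are independent. We call it \emph{regular} if $0\le Z_{ij}\le2q\sqrt{v_{ij}}$ for all $i,j$. Algorithm~\ref{alg:hard} assembles these matrices into an instance of~\eqref{eq:problem}.

\begin{algorithm}[ht]
\caption{A hard Sep-CCSP instance for $N$ passes}\label{alg:hard}
\begin{algorithmic}[1]
\STATE {\bf Input:} $J$, $N$, the parameters~\eqref{eq:param}, and a fixed $\xi_0\in\{\pm1\}^d$ with zero sum.
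\FOR{$j=1,\dots,J$, independently}
\STATE Draw independent masked permutations $B_1,\dots,B_\ell$, conditioned to be regular.
\STATE Define $A^{(j)}(u_0,\dots,u_\ell)=(u_0,\ u_1+B_1u_0,\ \dots,\ u_\ell+B_\ell u_{\ell-1})$ and $b^{(j)}=(\xi_0,0,\dots,0)$.
\ENDFOR
\STATE Let $A=\diag(A^{(1)},\dots,A^{(J)})$, $b=(b^{(1)},\dots,b^{(J)})$ and $\mu=1/(5q)$.
\STATE {\bf Output:} $A$, $f_j(x_j)=\frac\mu2\|x_j\|^2$ and $g^*(y)=\langle b,y\rangle$.
\end{algorithmic}
\end{algorithm}

Three features of the construction deserve mention.

\emph{1.} The matrix is nonnegative, and all its weights lie in $[1,3]$. It is a small perturbation of a zero-one matrix with at most two ones in each row and column.

\emph{2.} The mask is public and the noise is drawn once. The algorithm may tailor its queries to the mask, use entries of very different magnitudes, and combine products from both sides to cancel the noise.

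\emph{3.} The functions $f_j$ and $g^*$ are fixed in advance, so all the difficulty comes from the coupling.

\subsection*{Complexity Analysis}
Our main result is that~\eqref{eq:benchmark} is optimal up to a constant factor.

\begin{theorem}\label{th:lower}
For all integers $J,N\ge1$ and every randomized $N$-pass algorithm, there is an instance of~\eqref{eq:problem} with a nonnegative matrix, $m=n\le J\exp(CN\log(2N))$ and a unique saddle point $z^*\ne0$, such that
\[
\E\,\G(\hat z)\ \ge\ \frac{c}{N}\,\|z^*\|_{h,\sigma}^2 .
\]
\end{theorem}

In particular, $T\ge J/K$ iterations with $K$ blocks each cannot guarantee a rate better than $J/(KT)$. The next result shows that the dimension must be exponential in a power of $N$.

\begin{theorem}\label{th:upper}
For every $N\ge6$ there is a randomized $N$-pass algorithm such that, for every instance of~\eqref{eq:problem}, with entries of any signs, and every saddle point $z^*$,
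\[
\E\,\G(\hat z)\ \le\ C\min\Big\{\frac1N,\ \frac{\log^{5/2}(m+n)}{N^{3/2}}\Big\}\,\|z^*\|_{h,\sigma}^2 .
\]
\end{theorem}

The proofs are given in Appendices A and B. Theorem~\ref{th:upper} counts products and makes no claim about running time.

\emph{Remark 1.} Take $J=1$. The smallest dimension at which the conclusion of Theorem~\ref{th:lower} holds lies between $\exp(cN^{1/5})$ and $\exp(CN\log(2N))$. Moreover, a general guarantee of order $\log^a(m+n)/N^{1+\beta}$ with $\beta>0$ requires $a\ge\beta$. So the exponent $5/2$ in Theorem~\ref{th:upper} cannot be lowered below $1/2$.

\emph{Remark 2.} We do not use Theorem~1 of~\cite{zhu}. Its bound $M(0)/T$ has the factor $J/K$ on the primal terms only, and no algorithm in our model meets it in general. To see this, take $\mu=1$ in Algorithm~\ref{alg:hard} and $T=NJ/K$. Then~\eqref{eq:basic} gives $M(0)=O((J/K+q^2)n)$, while \eqref{eq:error} and~\eqref{eq:gap} give $\E\G\ge n/8$. These are incompatible with $\E\G\le M(0)/T$ when $N$ is large and $J/K\ge q^2$.

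\section{Applications}
We now apply the construction to three standard problems. In each, $A$ and $b$ come from Algorithm~\ref{alg:hard}, $x^*=A^{-1}b$, and $\hat x$ is the output of any $N$-pass algorithm. Appendix~A proves the following facts, with expectations over both the instance and the algorithm:
\begin{gather}
\|x^*\|_\infty\le1.1,\qquad \|A\|\le3,\qquad \|A^{-1}\|\le5q,\qquad \|A^{-1}\|_{1\to1}\le5q,\label{eq:basic}\\
\E\|\hat x-x^*\|^2\ge n/4,\qquad \E\|\hat x-x^*\|_1\ge n/10.\label{eq:error}
\end{gather}

\subsection{Nonnegative Linear Systems}
For $J=1$ the matrix has condition number at most $15q=O(N)$. By~\eqref{eq:error}, solving $Ax=b$ to a small constant relative mean squared error takes $\Omega(\kappa)$ products on nonnegative matrices of condition number at most $\kappa$. The linear dependence on $\kappa$ established in~\cite{dem} therefore persists under nonnegativity.

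\subsection{Lasso}
Let $P(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1$ with $0\le\lambda\le1/(500q^2)$. Then $\E P(\hat x)\ge n/(200q^2)$ and $P(x^*)\le n/(400q^2)$. The second inequality also shows that the minimizer $x_\lambda$ satisfies $\|x_\lambda-x^*\|^2\le n/8$, so $\|x_\lambda\|^2=O(n)$. Hence on some instance
\[
\E P(\hat x)-P(x_\lambda)\ \ge\ \frac{c}{N^2}\,\max_ih_i\,\max_k\sigma_k\,\|x_\lambda\|^2 .
\]
This matches the rate of FISTA~\cite{beck} run with the bound $\|A\|^2\le\max_ih_i\max_k\sigma_k$.

\subsection{Regression with the Absolute Loss}
The minimum of $\|Ax-b\|_1$ over the box $[-2,2]^n$ is zero, whereas
\[
\E\|A\hat x-b\|_1\ \ge\ \frac{n}{50q}\ \ge\ \frac cN\sum_{k,i}|A_{ki}| .
\]
So the rate $1/N$ is also a barrier when both variables range over boxes and the error is measured against the total mass of the matrix.

\section{Conclusion and Future Work}
In the weights used by SP-BCD, $1/N$ is the best dimension-free rate available to any algorithm that accesses the matrix by products. It can be beaten unless the dimension is exponential in a power of $N$. We have not determined that power, which lies between $1/5$ and $1$. The permutations in our instance can be read off with $O(\log d)$ products per block, by querying the binary digits of the indices, so a lower bound with a smaller power would need a different construction.

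\section*{Appendix A: Proof of Theorem~\ref{th:lower}}
We first choose the mask, then bound the information that products reveal about one permutation, and then show that this information does not let an algorithm skip ahead along the chain. We use freely that $q\ge q_0$ is large and $\log d=O(q\log q)$. A \emph{line} is a row or a column. A \emph{matching} is a set of cells, no two on the same line.

\subsection*{The mask}
We use Warren's theorem~\cite{warren}: $p$ real polynomials of degree at most $D$ in $u\le p$ variables take at most $(4eDp/u)^u$ sign patterns in $\{\pm1\}^p$. Its use for low-rank matrices goes back to~\cite{afr}. The step from low rank and a large diagonal to density is familiar from minrank bounds~\cite{grw}.

\begin{lemma}\label{lem:mask}
There is a set $\Gamma\subset[d]^2$, with at most $2q^4$ cells on each line, that has the following property. Let $X\in\R^{d\times d}$ have rank at most $q$, and let $\tau>0$. If $|X_{ij}|>q\tau$ on a matching of size at least $\eta d/4$, then $|X_{ij}|>\tau$ on more than $d$ cells of $\Gamma$.
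\end{lemma}

\begin{proof}
Suppose that such a matching exists, of size $M$, and permute it onto the diagonal. Join distinct $a,b\in[M]$ if $|X_{ab}|>\tau$ or $|X_{ba}|>\tau$. An independent set of size $q+1$ would give a strictly diagonally dominant submatrix of order $q+1$, contradicting the rank bound. By Tur\'an's theorem there are at least $\frac M2(\frac Mq-1)$ edges. So the level set $\{(i,j):|X_{ij}|>\tau\}$ has at least $\eta^2d^2/(64q)$ cells.

We next count level sets. After increasing $\tau$ slightly and rescaling, each is given by the strict signs of the polynomials $(UV^\top)_{ij}^2-1$ in $U,V\in\R^{d\times q}$. Hence there are at most $(8ed/q)^{2dq}\le d^{2dq}$ of them.

Put each cell in $\Gamma$ independently with probability $q^4/d$. A level set of the above size meets $\Gamma$ in at least $\eta^2q^3d/64\ge2d$ cells on average. By the Chernoff bound, it meets $\Gamma$ in at most $d$ cells with probability at most $\exp(-\eta^2q^3d/512)$. Some line has more than $2q^4$ cells with probability at most $2d\exp(-q^4/3)$. Since $q\log d=o(q^3)$, a union bound finishes the proof.
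\end{proof}

For an array $w$ of positive numbers, write $\|X\|_w^2=\sum_{ij}w_{ij}X_{ij}^2$. The next lemma says that low-rank measurements have a polynomially bounded signal-to-noise ratio outside a few lines.

\begin{lemma}\label{lem:cover}
Let $\T$ be a linear space of $d\times d$ matrices, all of rank at most $q$, with $\dim\T\le qd$. Let $\lambda_{ij}=\max\{X_{ij}^2:X\in\T,\ \|X\|_v\le1\}$. Then the cells with $\lambda_{ij}>q^{20}$ can be covered by at most $\eta d$ lines.
\end{lemma}

\begin{proof}
Otherwise, by K\H{o}nig's theorem, these cells contain a matching of size at least $\eta d$. Let $X$ be a standard Gaussian element of $(\T,\|\cdot\|_v)$, so that $X_{ij}\sim\mathcal N(0,\lambda_{ij})$. Each cell of the matching has $|X_{ij}|>q^{10}$ with probability at least $0.31$. So with probability at least $0.06$, a quarter of them do.

On the other hand, $\E\sum_\Gamma X_{ij}^2\le q^{16}\dim\T\le q^{17}d$. Thus more than $d$ cells of $\Gamma$ have $|X_{ij}|>q^9$ with probability at most $1/q<0.06$. Some $X$ therefore contradicts Lemma~\ref{lem:mask} with $\tau=q^9$.
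\end{proof}

\subsection*{Information about one permutation}
Gaussian channel bounds are a standard tool in sparse recovery~\cite{price}. Lemma~\ref{lem:cover} allows a bound of this kind although our noise is negligible on almost every cell.

\begin{lemma}\label{lem:info}
Let $Y$ be the answers to at most $q$ deterministic adaptive products with a masked permutation $B=\Pi+Z$ or its transpose. Then the mutual information satisfies $I(\Pi;Y)\le2\eta d\log d$.
\end{lemma}

\begin{proof}
The mean of $Z$ is known, so we may take $Z$ to be centered. Split each product into $d$ scalar measurements $\langle X,B\rangle$, and discard those whose $X$ is a linear combination of earlier ones. This leaves $Y_a=\langle X_a,B\rangle$ for $a=1,\dots,D$, with $D\le qd$. Both $X_a$ and the decision to stop are functions of the earlier answers. The span $\T$ of the $X_a$ consists of sums of $q$ matrices of rank at most one, so Lemma~\ref{lem:cover} applies to it.

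Suppose that the same rule is run on a Gaussian matrix with mean $M$ and independent entries of variances $w_{ij}>0$. By the chain rule, the density of the answers at $Y$ is the same as if $X_1,\dots,X_D$ had been fixed in advance:
\begin{equation}\label{eq:density}
p_{M,w}(Y)=\frac{\exp(-Q_{M,w}/2)}{\sqrt{(2\pi)^D\det G_w}},\qquad
Q_{M,w}=\max_{X\in\T,\ \|X\|_w\le1}\langle X,B-M\rangle^2 .
\end{equation}
Here $G_w$ is the Gram matrix of the $X_a$ for $\|\cdot\|_w$, and $Q_{M,w}$ depends on $B$ only through $Y$. The true density given $\Pi$ is $p_{\Pi,v}$. By Gram--Schmidt, $Q_{\Pi,v}$ is a sum of $D$ squares of variables, each standard normal given the past. Hence $\E Q_{\Pi,v}\le qd$.

We now build a reference density. For a set $\mathcal C$ of at most $\eta d$ lines, let $\Pi_{\mathcal C}$ be the part of $\Pi$ on these lines. Let $v^{\mathcal C}$ equal $v$ on these lines and $v+1/d$ elsewhere. The pair $(\mathcal C,\Pi_{\mathcal C})$ has at most $4^dd^{\eta d}$ possible values. Let $\bar p$ be the average of $p_{\Pi_{\mathcal C},v^{\mathcal C}}$ over all of them. As for any fixed density, $I(\Pi;Y)\le\E\log(p_{\Pi,v}(Y)/\bar p(Y))$. For each outcome, keep only the term of $\bar p$ given by the cover $\mathcal C$ of Lemma~\ref{lem:cover} and the true $\Pi_{\mathcal C}$. Then
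\begin{equation}\label{eq:info}
I(\Pi;Y)\le d\log4+\eta d\log d+\tfrac12\E\log\det\big(G_v^{-1}G_{v^{\mathcal C}}\big)+\tfrac12\E Q_{\Pi_{\mathcal C},v^{\mathcal C}} .
\end{equation}

The matrix $G_v^{-1}G_{v^{\mathcal C}}$ has positive eigenvalues. Its trace is $D+\frac1d\sum\lambda_{ij}$, summed over the uncovered cells, and so is at most $D+dq^{20}$. Pad the list of eigenvalues with ones to length $qd$. Concavity of the logarithm then bounds the log-determinant by $qd\log(1+q^{19})\le20qd\log q$.

For the last term, take $X\in\T$ with $\|X\|_{v^{\mathcal C}}\le1$, and let $X^\circ$ be $X$ with the lines of $\mathcal C$ set to zero. Then $\|X\|_v\le1$, $\|X^\circ\|_F^2\le d$, and $X^\circ$ has rank at most $q$. By duality of the nuclear and spectral norms,
\[
|\langle X,\Pi-\Pi_{\mathcal C}\rangle|=|\langle X^\circ,\Pi\rangle|\le\|X^\circ\|_*\le\sqrt{qd}.
\]
Thus $Q_{\Pi_{\mathcal C},v^{\mathcal C}}\le2qd+2Q_{\Pi,v}$. Substituting into~\eqref{eq:info} gives
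\[
I(\Pi;Y)\le\eta d\log d+d\,(\log4+10q\log q+2q)\le2\eta d\log d,
\]
because $\eta\log d=13q\log(2q)$.
\end{proof}

\subsection*{Progress along the chain}
Let $B_s=\Pi_s+Z_s$, $s=1,\dots,\ell$, be independent masked permutations, not conditioned to be regular. We call them \emph{layers}. Write $(\Pi_su)_i=u_{\pi_s(i)}$ and $\xi_s=\Pi_s\xi_{s-1}$. In one \emph{round}, an algorithm obtains one product with each $B_s$ or its transpose. All queries of a round are chosen from the answers of earlier rounds.

This resembles pointer chasing~\cite{nisan}, but each layer leaks far more than the $d$ bits needed to describe $\xi_s$. We handle this with the pinning method of~\cite{montanari,raghavendra}.

\begin{lemma}\label{lem:chain}
After $q$ rounds, every estimate $\hat\xi_s$ with $2q\le s\le\ell$ satisfies $\E\|\hat\xi_s-\xi_s\|^2\ge0.96\,d$.
\end{lemma}

\begin{proof}
By conditioning on its random seed, assume that the algorithm is deterministic. For a random vector $u\in\R^d$, write $\|u\|_{\rm av}=(\E\|u\|^2/d)^{1/2}$.

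\emph{Step 1: pinning.} Let $M=\lceil\sqrt d\rceil$. At the end of each round, and independently for each layer $s$, draw $a$ uniformly from $\{0,\dots,M-1\}$ and then draw $a$ independent uniform indices. Record these indices and their images under $\pi_s$. The algorithm does not see these \emph{pins}. Let $\F_r$ be generated by the answers and pins of the first $r$ rounds.

In round $r$, each layer reveals a function of its own randomness, and the choice of function is $\F_{r-1}$-measurable. By induction, the layers are independent given $\F_r$. Also, the conditional law of layer $s$ given $\F_r$ depends only on $\F_{r-1}$ and on what that layer revealed in round $r$. Put $P_{s,r}=\E[\Pi_s\mid\F_r]$, a doubly stochastic matrix.

For all $s$ and $r$ we claim that
\begin{equation}\label{eq:pin}
\frac1{d^2}\sum_{i,j}I\big(\pi_s(i);\pi_s(j)\mid\F_r\big)\le\frac{\log d}{\sqrt d}.
\end{equation}
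For $r=0$ the left side is at most $\log\frac d{d-1}+\frac{\log d}d$. For $r\ge1$, condition on everything in $\F_r$ except the last batch of pins of layer $s$. Let $H_a$ be the conditional entropy of the image of a fresh uniform index, given that index and $a$ further pins. The left side of~\eqref{eq:pin} equals $\frac1M\sum_{a<M}(H_a-H_{a+1})\le(\log d)/M$, as claimed.

Let $\theta_{s,r}$ be the total variation distance between the law of $(\pi_s(i),\pi_s(j))$ given $\F_r$ and the product of its marginals, averaged over $i,j$. By~\eqref{eq:pin} and Pinsker's inequality, $\E\theta_{s,r}\le d^{-1/5}$.

The \emph{path} of $i$ from layer $s$ is $(i,\pi_s(i),\pi_{s-1}\pi_s(i),\dots)$, which has $s$ edges. Given $\F_r$, the paths of a uniform pair $(i,j)$ form a Markov chain on $[d]^2$. Compare it with the chain whose kernels are $P_{s',r}\otimes P_{s',r}$. The second chain remains uniform at every step. Coupling them step by step, their total variation distance is at most $\sum_{s'\le s}\theta_{s',r}$. Therefore, if each $\psi(i)\in[-1,1]$ is determined by $\F_r$ and the path of $i$, then
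\begin{equation}\label{eq:cov}
\E\sum_{i,j}\big|\Cov(\psi(i),\psi(j)\mid\F_r)\big|\le2\ell\,d^{9/5}.
\end{equation}

\emph{Step 2: few edges are exposed.} Call the cell $(i,j)$ of layer $s$ \emph{exposed at time $r$} if $P_{s,r}(i,j)>d^{-9/10}$. We claim that, for a uniform $i$, the edge $(i,\pi_s(i))$ is exposed at some time $r\le q$ with probability at most $50\eta$.

Condition on the other layers and on all pin indices, which are independent of layer $s$. Lemma~\ref{lem:info} then applies to layer $s$, and the pinned values have entropy at most $qM\log d$. So $I(\pi_s;\F_q)\le(2\eta d+qM)\log d$. Let $p=P_{s,q}(i,\pi_s(i))$. Subadditivity of entropy and $\log d!\ge d\log d-d$ give
\[
\E\log(dp)=\log d-\frac1d\sum_{i'}H(\pi_s(i')\mid\F_q)\le1+\frac{I(\pi_s;\F_q)}d .
\]
The negative part of $\log(dp)$ has expectation at most $1/e$, since $t\log(1/t)\le1/e$. By Markov's inequality, $\Pr(dp>d^{1/20})\le45\eta$.

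At a fixed time $r$, a row has at most $d^{9/10}$ exposed cells. Conditioning on $\F_q$, the probability that the true edge is one of them and that $dp\le d^{1/20}$ is at most $d^{-1/20}$. The claim follows because $45\eta+qd^{-1/20}\le50\eta$.

\emph{Step 3: each unexposed edge costs a round.} Define $\psi_{0,r}=0$ for $r\ge0$, and $\psi_{s,0}=\xi_s$ for $s\ge1$. For $s,r\ge1$ and $j=\pi_s(i)$, put
\[
\psi_{s,r}(i)=\begin{cases}\psi_{s-1,r}(j)&\text{if $(i,j)$ is exposed in layer $s$ at time $r$,}\\ \psi_{s-1,r-1}(j)&\text{otherwise.}\end{cases}
\]
Then $\psi_{s,r}(i)$ is determined by $\F_r$ and the path of $i$. Let $u_{s,r}=\E[\psi_{s,r}\mid\F_r]$. We have $u_{0,r}=0$, and $u_{s,0}=0$ because $\xi_0$ has zero sum.

Split $P_{s,r}=P^++P^-$ into its exposed and unexposed cells. Both parts have spectral norm at most one. Since the layers are independent given $\F_r$,
\begin{equation}\label{eq:rec}
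u_{s,r}=P^+u_{s-1,r}+P^-u_{s-1,r-1}+\E[P^-\Delta\mid\F_r],\qquad \Delta=\psi_{s-1,r-1}-u_{s-1,r-1}.
\end{equation}
Given $\F_{r-1}$, the matrix $P^-$ depends only on layer $s$ and its pins, while $\Delta$ depends only on the layers below $s$. They are therefore conditionally independent. The entries of $(P^-)^\top P^-$ lie in $[0,d^{-9/10}]$, so~\eqref{eq:cov} at time $r-1$ gives $\E\|P^-\Delta\|^2\le2\ell d^{9/10}$. By Jensen's inequality, the last term of~\eqref{eq:rec} has norm $\|\cdot\|_{\rm av}$ at most $\zeta=\sqrt{2\ell}\,d^{-1/20}$. Induction on $s$ now yields, for all $r\le q$,
\[
\|u_{s,r}\|_{\rm av}\le(2^s-1)\zeta\le2^{4q}\zeta\le0.1 .
\]

\emph{Step 4: conclusion.} We have $\psi_{s,q}(i)=\xi_s(i)$ unless the recursion reaches layer $0$. In that case $\psi_{s,q}(i)=0$, and at least $s-q\ge s/2$ edges of the path are exposed at some time. For a uniform $i$, each vertex of the path is uniform and independent of the layers and pins. By Step~2 and Markov's inequality, the exceptional case has probability at most $100\eta$. Hence $\|\xi_s-\psi_{s,q}\|_{\rm av}\le0.1$, and Step~3 gives $\|\E[\xi_s\mid\F_q]\|_{\rm av}\le0.2$. Every $\F_q$-measurable estimate therefore has mean squared error at least $(1-0.2^2)d$.
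\end{proof}

\subsection*{Completing the proof}
In a regular layer, every line of $Z$ sums to at most $2q(2q^{-4}+1/d)\le q^{-2}$. So $Z$ has operator norm at most $q^{-2}$ on $\ell_1$, $\ell_2$ and $\ell_\infty$, and the weights of $A$ lie in $[1,3]$. In particular $\|A\|\le3$.

Within one block, $x^*=A^{-1}b$ has components $(-1)^sB_s\cdots B_1\xi_0$. Let $\xi^{(j)}$ be the vector with components $(-1)^s\xi_s$ in block $j$. It has $n_0=(\ell+1)d$ coordinates. Let $\xi\in\{\pm1\}^n$ collect these vectors. Then
\begin{equation}\label{eq:close}
\|x^*-\xi\|_\infty\le(1+q^{-2})^\ell-1\le5/q\le0.1 .
\end{equation}
The Neumann series for $A^{-1}$ has $\ell+1$ terms, each of norm at most $1.1$ on $\ell_1$ and $\ell_2$. This proves~\eqref{eq:basic}.

Fix an $N$-pass algorithm, extended arbitrarily to answers that no regular instance produces. Let $\check x$ be its output $\hat x$ clipped to $[-1,1]^n$, and let $q_j$ be the number of its products with block $j$. Then $\sum_jq_j\le2JN$.

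For each $j$ we define a $q$-round estimator for a single chain. It treats the chain as block $j$ and samples the other blocks itself. It spends two rounds on $A^{(j)}\one$ and $A^{(j)\top}\one$, which are the absolute row and column sums when the chain is regular. It then simulates the algorithm, using one round for each product with block $j$. It returns $\check x_j$, or stops and returns $0$ if more than $q-2$ such products are requested.

By Lemma~\ref{lem:chain}, its mean squared error for $\xi^{(j)}$ on an unconditioned chain is at least $0.96d(2q+1)\ge0.48n_0$. The error never exceeds $4n_0$, and the chain is irregular with probability at most $2\ell d^2e^{-q^2/2}\le1/400$. So under the law of Algorithm~\ref{alg:hard},
\[
\E\|\check x_j-\xi^{(j)}\|^2\ge n_0\big(0.47-\Pr(q_j>q-2)\big).
\]
The average of these probabilities over $j$ is at most $2N/(q-2)\le0.05$. Thus $\E\|\check x-\xi\|^2\ge0.42n$, and so $\E\|\check x-\xi\|_1\ge0.21n$. Clipping only moves coordinates closer to $\xi$, so both bounds hold for $\hat x$. Together with~\eqref{eq:close}, they give~\eqref{eq:error}.

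The unique saddle point is $x^*=A^{-1}b$, $y^*=-\mu A^{-\top}x^*$. Substitution gives
\begin{equation}\label{eq:gap}
\G(\hat z)=\tfrac\mu2\|\hat x\|^2-\mu\langle x^*,\hat x-x^*\rangle-\tfrac\mu2\|x^*\|^2=\tfrac\mu2\|\hat x-x^*\|^2 .
\end{equation}
With $\mu=1/(5q)$ we have $\|y^*\|\le\|x^*\|$, so $\|z^*\|_{h,\sigma}^2\le6\|x^*\|^2\le8n$ on every instance. By~\eqref{eq:error}, some instance has $\E\G(\hat z)\ge n/(40q)\ge\|z^*\|_{h,\sigma}^2/(320q_0N)$. Its dimension is $n=J(\ell+1)d\le J\exp(CN\log(2N))$. \qed

\section*{Appendix B: Proof of Theorem~\ref{th:upper}}
The algorithm learns the rescaled matrix to small spectral error, and afterwards spends products only on the residual. Apart from the problem data and $N$, the notation here is independent of Appendix~A. The first two lemmas are versions of ridge column sampling~\cite{cohen} and CUR approximation~\cite{drineas}.

\begin{lemma}\label{lem:sample}
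Let $Z$ have at most $2\nu$ rows, and columns of squared norm at most $p\theta^2/\lambda$. Let $Q$ be diagonal, with independent entries equal to $p^{-1/2}$ with probability $p$ and zero otherwise. With probability at least $1-2\nu e^{-\lambda/8}$, there is an $X$ with $\|X\|\le2$ and $\|Z-ZQX\|\le\theta$.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound~\cite{tropp}. If independent positive semidefinite matrices of order $k$ have norms at most $1/\lambda$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability at most $ke^{-\lambda/8}$. Apply this to $ZQ^2Z^\top+\theta^2I$, normalized by its mean, with $\theta^2I$ split into small deterministic summands. We get $ZZ^\top\preceq2ZQ^2Z^\top+\theta^2I$. Hence $Z=[\sqrt2ZQ,\ \theta I]\,V$ for some $V$ with $\|V\|\le1$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:cur}
Let $U=HQ$, $R=PH$ and $W=PHQ$. Suppose that $\|H-UX\|$, $\|R-WX\|$ and $\|U-YW\|$ are at most $\theta$, for some $X,Y$ of norm at most $2$. Let $\hat U,\hat R,\hat W$ be within $\theta$ of $U,R,W$, and put $\hat X=(\hat W^\top\hat W+4\theta^2I)^{-1}\hat W^\top\hat R$. Then $\|H-\hat U\hat X\|\le25\theta$.
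\end{lemma}

\begin{proof}
Write $\hat R=\hat WX+E$, where $\|E\|\le4\theta$. Then
\[
X-\hat X=(\hat W^\top\hat W+4\theta^2I)^{-1}(4\theta^2X-\hat W^\top E).
\]
Since $t/(t^2+4\theta^2)\le1/(4\theta)$, we obtain $\|\hat X\|\le3$, $\|X-\hat X\|\le3$ and $\|\hat W(X-\hat X)\|\le6\theta$. So $\|W(X-\hat X)\|\le9\theta$ and $\|U(X-\hat X)\|\le21\theta$. Adding $\|H-UX\|\le\theta$ and $\|(U-\hat U)\hat X\|\le3\theta$ finishes the proof.
\end{proof}

The next lemma also uses three streaming techniques: Cauchy sketches~\cite{indyk}, hashing with medians~\cite{charikar}, and subsampling by magnitude~\cite{iw}.

\begin{lemma}\label{lem:learn}
Let $M$ be symmetric of order $\nu\ge2$, with $\|\,|M|\,\|\le1$. From $q$ products one can compute $\hat M$ such that $\|M-\hat M\|\le Cq^{-1/2}\log^{5/2}\nu$ with probability at least $1-1/\nu$.
\end{lemma}

\begin{proof}
We may assume $C'\log^5\nu\le q<\nu$ for a large constant $C'$, since otherwise we return $0$ or read $M$ exactly. Let $\lambda=\lceil C''\log\nu\rceil$. The proof uses polynomially many events, each failing with probability at most $\mathrm{poly}(\nu)e^{-c\lambda}$. For large $C''$ they all hold with probability at least $1-1/\nu$.

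\emph{Step 1: reduction to unit row sums.} Let $w\ge0$, and multiply its coordinates by independent standard Cauchy variables. Coordinate $i$ of the product with $M$ is then Cauchy with scale $(|M|w)_i$. Rescaled medians of absolute values over $\lambda$ trials give a vector $w^+$ with $\frac14|M|w\le w^+\le\frac12|M|w$.

Iterate this from $w^0=\one$ for $t_0=\lceil\log_2\nu\rceil$ steps, and put $w=\sum_{t<t_0}w^t$. Since $\|w^t\|\le2^{-t}\sqrt\nu$, we have $w^{t_0}\le\one\le w$ and $\|w\|^2\le4\nu$. It follows that $|M|w\le4w$.

Split index $i$ into $n_i=\lceil w_i^2\rceil$ copies, and let $V$ be the isometry that spreads coordinate $i$ evenly over them. The matrix $VMV^\top$ has order at most $5\nu$, and absolute row sums $\sum_j|M_{ij}|\sqrt{n_j/n_i}\le4\sqrt2<6$. It suffices to learn $VMV^\top/6$. So from now on we assume that all absolute row sums of $M$ are at most one.

\emph{Step 2: entries on sampled lines.} Let $\rho=25^4$, and let $D\ge1$ be an integer with $\rho^D\le\nu$. Put $s=\lambda\rho^D$, $\tau_b=\rho^{-b}/s$ and $\Lambda=\lceil\log_\rho\nu\rceil$. Draw two independent chains $[\nu]=\mathcal I_0\supset\mathcal I_1\supset\cdots$ and $[\nu]=\mathcal J_0\supset\mathcal J_1\supset\cdots$, keeping each index with probability $1/\rho$ at each step.

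Fix $b\le\Lambda+D$. For every row $i$, the sum $\sum_{j\in\mathcal J_b}\min\{1,|M_{ij}|/\tau_b\}$ has mean at most $s$, so it is at most $2s$ by the Chernoff bound. Hash $\mathcal J_b$ uniformly into $20s$ buckets, and multiply $M$ by the indicator of each bucket. By Markov's inequality, the bucket of $j$ estimates $M_{ij}$ to within $\tau_b$ with probability at least $0.9$. Medians over $\lambda$ repetitions give all entries in the columns $\mathcal J_b$ to within $\tau_b$. Do the same for the rows $\mathcal I_b$. In total this takes $O(\rho^D\log^3\nu)$ products, and no more will be needed.

\emph{Step 3: splitting by magnitude.} Let $\chi_l(x)=\mathrm{sign}(x)(|x|-2\tau_l)_+$, $\chi_{-1}=0$ and $\phi_l=\chi_l-\chi_{l-1}$. Applied entrywise, these functions satisfy
\[
\Big\|M-\sum_{l=0}^\Lambda\phi_l(M)\Big\|\le2\nu\tau_\Lambda\le2/s .
\]
Each $\phi_l$ is $1$-Lipschitz and vanishes on $[-2\tau_l,2\tau_l]$. For $l\ge1$ it is bounded by $2\rho\tau_l$.

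Fix $l$. Let $B=\phi_l(M)$, $k=1/\tau_l$ and $\Omega=\{(i,j):|M_{ij}|>\tau_l\}$, so that $\Omega$ has at most $k$ cells on each line. Let $p_0=1$ and $P_0=Q_0=I$. For $1\le a\le D$, let $p_a=\rho^{-l-a}$, and let $P_a$ and $Q_a$ be $p_a^{-1/2}$ times the coordinate projections onto $\mathcal I_{l+a}$ and $\mathcal J_{l+a}$. Then $kp_a=\lambda\rho^{D-a}\ge\lambda$. By the Chernoff bound, each line of $\Omega$ meets each of these two sets in at most $2kp_a$ indices.

We estimate $W_{ab}=P_aBQ_b$ for all $0\le a,b\le D$. Write $t=\max\{a,b\}$. If $t\ge1$ or $l=0$, apply $\phi_l$ to the estimates from Step~2 on the rows $\mathcal I_{l+t}$ (if $a=t$) or the columns $\mathcal J_{l+t}$ (otherwise). If $t=0$ and $l\ge1$, use the zero matrix. After restriction and scaling, this gives a known matrix $F_{ab}$ for which
\begin{equation}\label{eq:resid}
H=W_{ab}-F_{ab}\ \text{ is supported in }\Omega,\qquad |H_{ij}|\le\frac{2\rho^{1-t}}{k\sqrt{p_ap_b}} .
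\end{equation}
The matrix $H$ vanishes outside the sampled rows and columns. It depends only on $P_a$, $Q_b$ and the hash functions.

\emph{Step 4: recursive completion.} Put $\theta_u=4\rho^{(3-D)/2}25^{-u}$. By downward induction on $a+b$, we compute $\hat W_{ab}$ within $25\theta_{a+b}$ of $W_{ab}$.

If $t=D$, take $\hat W_{ab}=F_{ab}$. The spectral norm is at most the geometric mean of the largest absolute row and column sums. So~\eqref{eq:resid} gives $\|H\|\le4\rho^{1-D}\le\theta_{2D}\le\theta_{a+b}$.

If $t<D$, write $P_{a+1}=PP_a$ and $Q_{b+1}=Q_bQ$. Given $P_a$, $Q_b$ and the hash functions, $P$ and $Q$ are independent sampling matrices as in Lemma~\ref{lem:sample}, with rates $p_{a+1}/p_a$ and $p_{b+1}/p_b$. By~\eqref{eq:resid}, the columns of the stacked matrix $\binom{H}{PH}$ have squared norm at most
\[
\frac{16\rho^{2-2t}}{kp_b}\le\frac{p_{b+1}}{p_b}\cdot\frac{16\rho^{3-D-t}}{\lambda}\le\frac{p_{b+1}}{p_b}\cdot\frac{\theta_{a+b}^2}{\lambda}.
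\]
Here we used $kp_{b+1}\ge\lambda\rho^{D-t-1}$ and $a+b\le2t$. The rows of $HQ$ satisfy the same bound with $a$ in place of $b$.

Apply Lemma~\ref{lem:sample} to the stacked matrix conditionally on $P$, and to $(HQ)^\top$ conditionally on $Q$. In each case the norm hypothesis is determined by the conditioning. We obtain the matrices $X$ and $Y$ of Lemma~\ref{lem:cur} with $\theta=\theta_{a+b}$. By induction,
\[
\hat U=\hat W_{a,b+1}-F_{ab}Q,\qquad \hat R=\hat W_{a+1,b}-PF_{ab},\qquad \hat W=\hat W_{a+1,b+1}-PF_{ab}Q
\]
are within $25\theta_{a+b+1}=\theta_{a+b}$ of $HQ$, $PH$ and $PHQ$. So $\hat W_{ab}=F_{ab}+\hat U\hat X$ has the required accuracy.

Since $W_{00}=\phi_l(M)$, the sum of the estimates $\hat W_{00}$ over $l$ is within $25\theta_0(\Lambda+1)+2/s=O(\rho^{-D/2}\log\nu)$ of $M$. Take the largest $D$ that the budget allows, so that $\rho^D=\Theta(q/\log^3\nu)$.
\end{proof}

\subsection*{Completing the proof}
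Rescale the variables so that $\|\cdot\|_{h,\sigma}$ is Euclidean. The coupling becomes $\tilde A=\diag(\sigma)^{-1/2}A\diag(h)^{-1/2}$, and Cauchy--Schwarz gives $\|\,|\tilde A|\,\|\le1$. In these variables, put $\varphi(z)=\sum_jf_j(x_j)+g^*(y)$ and $Sz=(\tilde A^\top y,-\tilde Ax)$. Then
\[
\G(w)=\varphi(w)-\varphi(z^*)+\langle Sw,w-z^*\rangle ,
\]
which is convex in $w$ because $S$ is skew-symmetric.

Spend $\lfloor N/3\rfloor$ passes applying Lemma~\ref{lem:learn} to $\left(\begin{smallmatrix}0&\tilde A\\ \tilde A^\top&0\end{smallmatrix}\right)$. Use the upper right block of the result to form a skew-symmetric $\hat S$. On success, $E=S-\hat S$ has norm at most $\delta=CN^{-1/2}\log^{5/2}(m+n)$. The failure probability is $O(1/N)$, since the matrix is read exactly when $m+n\le\lfloor N/3\rfloor$. If $\delta>1$, use $\hat S=0$ and $\delta=1$ instead.

Starting from $z^0=0$, run $T_0=\lfloor N/6\rfloor$ steps of Tseng's splitting~\cite{tseng}:
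\[
0\in\partial\varphi(w^t)+\hat Sw^t+Ez^t+\delta(w^t-z^t),\qquad z^{t+1}=w^t-\delta^{-1}E(w^t-z^t).
\]
The inclusion has a unique solution $w^t$, because $\partial\varphi+\hat S$ is maximal monotone. A step uses two passes, one for $Sz^t$ and one for $Sw^t$. We have $\delta(z^t-z^{t+1})\in\partial\varphi(w^t)+Sw^t$, and therefore
\[
\G(w^t)\le\tfrac\delta2\big(\|z^t-z^*\|^2-\|z^{t+1}-z^*\|^2+\|z^{t+1}-w^t\|^2-\|z^t-w^t\|^2\big).
\]
At each step, test whether $\|z^{t+1}-w^t\|\le\|z^t-w^t\|$. This holds whenever $\|E\|\le\delta$. If every test passes, return the average of the $w^t$, whose gap is at most $\delta\|z^*\|^2/(2T_0)$. Otherwise restart with $\hat S=0$ and $\delta=1$, using the last third of the passes, and obtain a gap of at most $\|z^*\|^2/(2T_0)$. A restart has probability $O(1/N)$, so
\[
\E\G(\hat z)\le C\big(\delta/N+1/N^2\big)\|z^*\|_{h,\sigma}^2 ,
\]
which proves the theorem. \qed

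\end{document}
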